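# The Global Cardinality Constraint in Almost-Linear Time per Branch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the total cost of propagating the global cardinality constraint (*gcc*) while a solver descends one branch of its search tree. Let $m$ be the sum of the initial domain sizes. We give a deterministic algorithm that maintains domain consistency in $m^{1+o(1)}$ total time, under any online sequence of value removals and tightenings of the cardinality bounds. The best earlier bound that we know is $O(m^2)$, even for all-different. The algorithm is built on the minimum-ratio cut data structure of van den Brand et al. It extends to network flow constraints with polynomially bounded integer data. It also maintains range and bounds consistency for $n$ variables and $d$ values in $(nd)^{1+o(1)}$ time per branch. Unless the online matrix-vector conjecture fails, the same bound cannot also cover exact bounds on the cardinality variables or the undoing of updates.

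## 1 Introduction

A solver calls a propagator many times on one branch of the search tree, often after only a few values have been removed. The relevant cost of a propagator is therefore its total over the branch. We determine this cost, up to a subpolynomial factor, for the global cardinality constraint (*gcc*) and its special case all-different.

Régin [16, 17] enforces domain consistency on both constraints by computing a matching or a flow, and then the strongly connected components of its residual graph. Quimper, López-Ortiz, van Beek, and Golynski [15] speed up the first call for the *gcc* to $O(n^{1.5}d)$, where $n$ is the number of variables and $d$ the number of values. They also prune the cardinality variables and enforce range consistency. For later calls they use Régin's repair procedure, which spends $O(m)$ steps per removed value, where $m$ is the sum of the domain sizes. A branch thus costs $O(m^2)$. Many refinements help in practice [8, 14], but we know of none that improves this worst case. Recomputing with an almost-linear flow algorithm [4] does not improve it either, since a branch can contain $\Theta(m)$ calls.

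We show that an entire branch can be handled in $m^{1+o(1)}$ steps, almost the time needed to read the domains once. With $n$ variables and $n$ values, the bound drops from $O(n^4)$ to $n^{2+o(1)}$. For range and bounds consistency we obtain $(nd)^{1+o(1)}$ steps per branch, where the decompositions of Bessiere et al. [2] take $O(nd^3)$ and $O(nd^2)$. For the Sequence constraint on $n$ Boolean variables we obtain $n^{1+o(1)}$, where Maher et al. [13] obtain $O(n^2)$.

The closest earlier work is that of van den Brand et al. [3]. They maintain two things under deletions in almost-linear total time: whether a flow of a given cost exists, and the strongly connected components of a digraph. Neither yields a propagator directly. The first answers one question, whereas a propagator answers one for each variable-value pair. The second applies only while a fixed matching survives, because repairing the matching reverses arcs of the residual graph.

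Our propagator keeps no matching. It keeps one number per node and decreases a potential function of these numbers. A value is removed when the corresponding slack becomes large. When the potential cannot be decreased quickly, all remaining values have a support. A single potential serves all values for the whole branch.

We take from [3] the data structure and the method of decreasing a dual potential along minimum-ratio cuts, which in turn builds on [4]. Discarding a variable whose dual slack is large is a classical idea, found in variable fixing [5, 18] and cost-based filtering [7]. German et al. [9] obtain domain consistency from a single linear program in the static setting. Our result is theoretical: the subpolynomial factor inherited from [3] is large.

## 2 Problem Definition

A *gcc* has $n$ distinct variables, a set of values $D=[1,d]$, a domain $dom(x)\subseteq D$ for each variable $x$, and integer bounds $0\le l_v\le u_v\le n$ for each value $v$. The *count* of $v$ in an assignment is the number of variables that take $v$. A *solution* assigns each variable a value in its domain so that the count of each $v$ lies in $[l_v,u_v]$. All-different is the case $l_v=0$, $u_v=1$. The *hull* of $x$ is the interval $[\min dom(x),\max dom(x)]$.

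**Definition 1 (Consistency).** *A value $v\in dom(x)$ has a* domain support *if some solution assigns $v$ to $x$. It has an* interval support *if this holds once every domain is replaced by its hull. The constraint is* domain consistent *if all values in all domains have a domain support. It is* range consistent *if they all have an interval support, and* bounds consistent *if the two ends of every domain have an interval support.*

**Definition 2 (Branch).** *A* branch *is a sequence of updates, each of which removes a value from a domain, increases some $l_v$, or decreases some $u_v$. Each update may depend on all earlier answers. Initially and after each update, a propagator either removes the values that violate the chosen consistency, or correctly reports failure, which ends the branch.*

Let $m$ be the sum of the initial domain sizes. Except in Section 5, we assume that every value occurs in some initial domain and that $u_v$ is at most the number of such domains. This normalization does not change the solutions. It gives $n,d\le m$ and $\sum_v u_v\le m$, so a branch has $O(m)$ updates.

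We use standard facts about network flows [1], including that a feasible flow for integer data is a convex combination of integral feasible flows.

## 3 Domain Consistency

Our main result is the following.

**Theorem 1.** *A deterministic algorithm maintains domain consistency for the* gcc *along any branch in $m^{1+o(1)}$ total time.*

We first solve a more uniform problem, in which the only constraints are conservation and nonnegativity of flow.

### 3.1 Transportation Problems

A *transportation problem* is a bipartite digraph with $N$ arcs, all directed from left to right, together with integer demands $b(p)$ on the nodes that sum to zero. A *solution* gives each arc $e$ an integer $f_e\ge0$ so that inflow minus outflow equals $b(p)$ at every node $p$. An arc is *dead* if it carries no flow in any solution. We write $b(Z)=\sum_{p\in Z}b(p)$, and likewise for other vectors.

To *reserve* $\delta\ge1$ units on an arc $e=(p,q)$ is to add $\delta$ to $b(p)$ and subtract $\delta$ from $b(q)$. The solutions of the new problem correspond to the old solutions with $f_e\ge\delta$. In particular, a dead arc stays dead.

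**Theorem 2.** *Consider a transportation problem with $N$ arcs, no isolated nodes, and $\sum_p|b(p)|\le N^{O(1)}$. A deterministic algorithm processes $Q$ online reservations in $(N+Q)N^{o(1)}$ total time. Initially and after each reservation, it fails if no solution exists, and otherwise reports exactly the arcs that have become dead.*

We need the usual description of failures and dead arcs by Hall sets.

**Lemma 1.** *Suppose that a transportation problem has no solution or has a dead arc. Then there is a set of nodes $Z$ that no arc enters, such that either $b(Z)\ge1$, or $b(Z)=0$ and some arc leaves $Z$.*

*Proof.* If there is no solution, Gale's feasibility theorem [1] gives a set that no arc enters with $b(Z)\ge1$.

Otherwise, let $f$ be a solution and $(p,q)$ a dead arc. The residual graph contains every arc, and the reverse of every arc with positive flow. Let $Z$ be the set of nodes that reach $p$ in this graph. Then $q\notin Z$, since otherwise we could send one unit around a cycle through $(p,q)$. By the definition of $Z$, no arc enters it and no arc leaving it carries flow. Hence $b(Z)=0$. □

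### 3.2 Minimum-Ratio Cuts

Let $\Gamma$ be a connected undirected graph with $O(N)$ edges. Each edge has a positive weight $w_e$. Each node has two numbers $g(p)$ and $y(p)$, and the entries of $g$ sum to zero. We write $w(\partial Z)$ for the total weight of the edges with exactly one end in $Z$. All numbers have $O(\log N)$ bits.

**Theorem 3 ([3, Section 5]).** *There is a number $\alpha=N^{o(1)}$, $\alpha\ge1$, and for each $0<\varepsilon<1$ a deterministic data structure with the following operations.*

- *Set a weight $w_e$, transfer an amount from one entry of $g$ to another, or read an entry of $y$.*
- `Cut` *returns $\gamma\ge0$ and $\kappa>0$, which describe an implicitly stored node set $C$. They satisfy $g(C)=-\gamma$ and $w(\partial C)\le\kappa$, and for every nonempty proper node set $Z$,*
$$\frac{\gamma}{\kappa}\ \ge\ \frac1\alpha\cdot\frac{-g(Z)}{w(\partial Z)} .$$
- `Toggle`*$(\eta)$, for $0<\eta\le1/\kappa$, adds $\eta$ to $y$ on $C$, up to a constant common to all nodes. It returns a list of edges. The list contains every edge $e=pq$ for which $w_e(y(p)-y(q))$ has changed by at least $\varepsilon$ since $e$ was last listed or had its weight set.*

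*Over $t$ calls to* `Toggle`*, at most $\alpha(N+t)/\varepsilon$ edges are listed. The total time is $O(\alpha)$ times the sum of $N$, the number of operations, and the number of listed edges.*

One can take $\alpha=\exp(O(\log^{5/6}N\log\log N))$. The requirement in [3] that weights be at least one is met by multiplying $w$ and $g$ by a common factor and dividing $y$ by it.

### 3.3 The Algorithm

The algorithm deletes an arc once it has proved the arc dead. The remaining arcs are *live*, and with the current demands they form the *live problem*.

We maintain a number $y(p)$ for every node so that each live arc $e=(p,q)$ has a positive *slack* $s_e=y(q)-y(p)$. Every solution $f$ of the live problem satisfies

$$\sum_p b(p)\,y(p)=\sum_{e\text{ live}}f_e\,s_e. \tag{1}$$

An arc whose slack exceeds the left-hand side is therefore dead. Our potential keeps the left-hand side small and rewards large slacks.

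Let $W$ be the least power of two that is at least $\max(1,\sum_p|b(p)|)$ for the initial demands. Define

$$\Phi=\frac1W\sum_p b(p)\,y(p)+\sum_{e\text{ live}}\psi(s_e),\qquad \psi(s)=\frac1s-\ln s,$$

and put $\varphi(s)=-\psi'(s)=1/s+1/s^2$. We use the constants

$$S=16N^2W^2,\qquad \Lambda=\ln(2S),\qquad H=N+1+N\Lambda .$$

Since $\Lambda\le4NW$, we have $H\le6N^2W$, and so

$$H\le WH\le S. \tag{2}$$

Let $\varepsilon$ be the largest power of two that is at most $1/(100\alpha)$. Let $\tau$ be the largest power of two that is at most $1/(6NS)$.

The graph $\Gamma$ has an edge for each arc, and fewer than $2N$ padding edges that make it connected. Padding edges and deleted arcs have weight $\tau$, so together they weigh at most $1/(2S)$.

Each live arc has a recorded slack $\tilde s_e\in[1/S,S]$. Its weight $w_e$ is $\varphi(\tilde s_e)$ rounded down to a multiple of $\varepsilon\tau$. Thus

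$$(1-\varepsilon)\varphi(\tilde s_e)\le w_e\le\varphi(\tilde s_e),\qquad w_e\ge\frac{1-\varepsilon}{\tilde s_e}\ge\frac1{2S}. \tag{3}$$

The vector $g$ is the following approximation of the gradient of $\Phi$:

$$g(p)=\frac{b(p)}W-\sum_{e\text{ live, entering }p}w_e+\sum_{e\text{ live, leaving }p}w_e. \tag{4}$$

Changing a weight, deleting an arc, or making a reservation alters $g$ by one transfer between the ends of an arc. We perform this transfer at once, so (4) always holds.

Initially $y$ is 0 on the left nodes and 1 on the right nodes, all recorded slacks are 1, and a step counter $t$ is 0. The counter is never reset. We run Algorithm 1 at the start and after each reservation. A reservation fails immediately if its arc has been deleted or if the total amount reserved exceeds $W$.

> **loop**
> - $(\gamma,\kappa)\leftarrow$ `Cut`
> - **if** $2\alpha\gamma<\kappa$ **then return**
> - $\eta\leftarrow$ the power of two in $(\varepsilon/(2\kappa),\ \varepsilon/\kappa]$
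> - $L\leftarrow$ `Toggle`$(\eta)$, $\quad t\leftarrow t+1$
> - **if** $t>H/\varepsilon^2$ **then fail**
> - **for** each live arc $e\in L$ **do**
>   - **if** $s_e<1/S$ **then fail**
>   - **else if** $s_e>S$ **then** report $e$ as dead and delete it
>   - **else** $\tilde s_e\leftarrow s_e$ and set $w_e$ accordingly

**Algorithm 1:** Reports the dead arcs of a transportation problem, or fails.

### 3.4 Analysis

Call each execution of `Toggle` a *step*. The first lemma holds whether or not a solution exists.

**Lemma 2.** *Every live arc satisfies $0<s_e\le2S$ at all times, and every step decreases $\Phi$ by at least $\varepsilon^2$.*

*Proof.* Before a step, every live arc satisfies $w_e|s_e-\tilde s_e|<\varepsilon$. This holds initially, and after each step any arc that violates it is listed and then refreshed or deleted.

Let $\Delta_e\in\{0,\eta,-\eta\}$ be the change of $s_e$ in the step. Then

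$$\sum_{e\text{ live}}w_e|\Delta_e|\le\eta\kappa\le\varepsilon .$$

Any $\xi$ between $s_e$ and $s_e+\Delta_e$ therefore satisfies $w_e|\xi-\tilde s_e|\le2\varepsilon$. By (3), $|\xi-\tilde s_e|\le3\varepsilon\tilde s_e$. Slacks change only in steps, so this proves the first claim.

It also shows that $\varphi(\xi)/\varphi(\tilde s_e)$ lies between $(1+3\varepsilon)^{-2}$ and $(1-3\varepsilon)^{-2}$. Since $\varepsilon\le1/100$, (3) gives $|\varphi(\xi)-w_e|\le9\varepsilon w_e$. By the mean value theorem,

$$\psi(s_e+\Delta_e)-\psi(s_e)\le-w_e\Delta_e+9\varepsilon w_e|\Delta_e| .$$

We sum over the live arcs and add the change $\eta\,b(C)/W$ of the linear term. By (4), the change of $\Phi$ is at most

$$\eta\,g(C)+9\varepsilon\eta\kappa=-\eta\kappa\left(\frac\gamma\kappa-9\varepsilon\right).$$

A step is taken only if $\gamma/\kappa\ge1/(2\alpha)\ge50\varepsilon$, and we have $\eta\kappa>\varepsilon/2$. The decrease is thus at least $20\varepsilon^2$. □

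The next inequality justifies every deletion and every failure in Algorithm 1.

**Lemma 3.** *At any time, every solution $f$ of the live problem satisfies*

$$\sum_{e\text{ live}}\left(\frac{f_es_e}W+\frac1{s_e}\right)+\varepsilon^2t\ \le\ H .$$

*Proof.* Initially $\Phi\le N+1$. Reserving $\delta$ units on a live arc $e$ decreases $\Phi$ by $\delta s_e/W$. Deleting $e$ changes $\Phi$ by $-\psi(s_e)\le\ln s_e\le\Lambda$. After $k$ deletions and $t$ steps, Lemma 2 therefore gives

$$\Phi\le N+1+k\Lambda-\varepsilon^2t .$$

On the other hand, there are $N-k$ live arcs, each with $\ln s_e\le\Lambda$. By (1),

$$\Phi\ge\sum_{e\text{ live}}\left(\frac{f_es_e}W+\frac1{s_e}\right)-(N-k)\Lambda .$$

Comparing the two bounds proves the lemma. □

**Lemma 4.** *When Algorithm 1 returns, the live problem has a solution and has no dead arc.*

*Proof.* Suppose not. Apply Lemma 1 to the live problem to obtain a set $Z$. This set is nonempty and proper, and so is its complement $Z'$. Let $\omega$ be the total weight of the live arcs that leave $Z$. No live arc enters $Z$, so (4) gives

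$$-g(Z')=\frac{b(Z)}W+\omega .$$

Either $b(Z)\ge1$, or $b(Z)=0$ and a live arc leaves $Z$. In both cases $-g(Z')\ge1/(2S)$, by $W\le S$ and by (3) respectively. Padding edges and deleted arcs weigh at most $1/(2S)$ in total, so

$$w(\partial Z')\le\omega+\frac1{2S}\le-2g(Z').$$

Theorem 3 now gives $\gamma/\kappa\ge1/(2\alpha)$, and the algorithm does not return. □

*Proof of Theorem 2.* We show by induction that the live problem has the same solutions as the true problem. If there is no solution, deleting an arc does not create one. If $f$ is a solution with $f_e\ge1$, then Lemma 3 and (2) give $s_e\le WH\le S$, so $e$ is not deleted. Deletions therefore preserve the solutions. A reservation on a live arc acts in the same way on both problems.

The immediate failures are correct, because a deleted arc is dead and a solution of the initial problem carries at most $W$ units in total. While a solution exists, Lemma 3 gives $t\le H/\varepsilon^2$ and $1/s_e\le H\le S$, so Algorithm 1 does not fail. The counter forces every call to end. By Lemma 4, a call that returns leaves a solvable problem with no dead live arc. Hence the algorithm fails exactly when there is no solution, and otherwise it has reported exactly the dead arcs.

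Since $H=O(N\log N)$ and $1/\varepsilon=O(\alpha)$, there are $N^{1+o(1)}$ steps over all calls together. By Theorem 3, they list $N^{1+o(1)}$ edges. Each step, listed edge, and reservation causes $O(1)$ operations. The total time is $(N+Q)N^{o(1)}$.

It remains to bound the size of the numbers. The entries of $w$ and $g$ are polynomially bounded multiples of $\varepsilon\tau$. In a step we have $\gamma>0$, so $C$ is nonempty and proper, and $\tau\le\kappa\le2\alpha\sum_p|g(p)|$. Thus $\eta$ is a power of two between $N^{-O(1)}$ and $N^{O(1)}$. All numbers therefore have $O(\log N)$ bits. □

### 3.5 Pruning the Domains

A *network flow constraint* consists of a digraph, integer node demands $\beta(p)$ that sum to zero, and integer bounds $lo_a\le f_a\le hi_a$ on the flow of each arc $a$. An arc is *tight* if its flow equals $lo_a$ in every solution, or equals $hi_a$ in every solution.

**Corollary 1.** *Consider a network flow constraint with $N$ arcs, no isolated nodes, and all data at most $N^{O(1)}$ in absolute value. Under $Q$ online tightenings of the bounds, we can detect failure and report each arc when it becomes tight, together with its flow, in $(N+Q)N^{o(1)}$ total time.*

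*Proof.* Put the original nodes on the left. For each arc $a=(p,q)$, create a right node $a$ with demand $hi_a-lo_a$. Add an arc $a^+=(p,a)$ that carries $f_a-lo_a$, and an arc $a^-=(q,a)$ that carries $hi_a-f_a$. Give each original node the demand

$$b(p)=\beta(p)+\sum_{a\text{ leaving }p}lo_a-\sum_{a\text{ entering }p}hi_a .$$

The solutions of the two problems are in bijection. Raising $lo_a$ by $\delta$ reserves $\delta$ units on $a^+$, and lowering $hi_a$ by $\delta$ reserves $\delta$ units on $a^-$. The flow of $a$ always equals $lo_a$ if and only if $a^+$ is dead. It always equals $hi_a$ if and only if $a^-$ is dead. Apply Theorem 2. □

*Proof of Theorem 1.* We use Régin's network [17]. Each variable supplies one unit, and a sink demands $n$ units. There is an arc $(x,v)$ with bounds $[0,1]$ for each $v\in dom(x)$. There is an arc from each value $v$ to the sink with bounds $[l_v,u_v]$. The network has $O(m)$ arcs, and its integral flows are the solutions of the *gcc*.

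Removing $v$ from $dom(x)$ lowers the upper bound of $(x,v)$ to 0. The other updates tighten the arcs into the sink. A value $v\in dom(x)$ has no domain support exactly when $(x,v)$ is tight with flow 0. We remove such values as Corollary 1 reports them. These removals do not change the solutions, so they cause no further propagation. A branch has $O(m)$ updates, and the total time is $m^{1+o(1)}$. □

In graph terms, Theorem 1 maintains the edges of a bipartite graph that belong to some perfect matching, under edge deletions and for as long as a perfect matching exists.

Corollary 1 also applies to other constraints. Maher et al. [13] express Sequence on $n$ Boolean variables as a network with $O(n)$ arcs and data of size $O(n)$, in which each variable is the flow on one arc. Domain consistency for Sequence can thus be maintained in $n^{1+o(1)}$ time per branch.

## 4 Pruning the Cardinality Variables

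Following [15], we may regard the count of $v$ as a variable with domain $[l_v,u_v]$. We first detect when this variable becomes fixed, and then turn to its exact bounds.

### 4.1 Determined Counts

Call a value *pinned* if its arc to the sink is tight. The *value graph* joins each variable to the values in its current domain.

**Lemma 5.** *Suppose that the* gcc *is satisfiable and domain consistent, and that $v$ is not pinned. Then $v$ has the same count in all solutions if and only if every other value in its component of the value graph is pinned.*

*Proof.* The counts in a component sum to the number of its variables, which proves sufficiency.

Conversely, suppose that a simple path joins $v$ to another unpinned value $v'$. Consider the average of all solutions as a fractional flow. Every variable on the path has at least two supported values, so every edge of the path carries a flow strictly between 0 and 1. The counts of $v$ and $v'$ lie strictly between their bounds. We can therefore shift a small amount from $v$ to $v'$ along the path. The two fractional flows give $v$ different counts, so some two integral flows do as well. □

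For each component we store its number of variables, the sum of its pinned counts, and a list of its unpinned values. Splits are detected in $O(\log^2m)$ amortized time per deletion [11]. At a split we search the two sides alternately and relabel the one whose search ends first, which costs $O(m\log m)$ in total. By Lemma 5, the algorithm of Theorem 1 can thus report every count as soon as it is determined, within the same time bound.

### 4.2 Exact Bounds

The next lemma uses only the detection of failure, so it can also be derived from [3].

**Lemma 6.** *Along a branch, the smallest counts of all values can be maintained in $(n+d)m^{1+o(1)}$ total time, and the largest counts in $m^{2+o(1)}$ total time.*

*Proof.* For each $v$, keep a lower estimate $\lambda_v$ of its smallest count, initially $l_v$. Run a copy of the propagator with the added bound that the count of $v$ is at most $\lambda_v$. While this copy is satisfiable, $\lambda_v$ is exact. If it fails while the *gcc* itself is satisfiable, increase $\lambda_v$ by one and restart the copy. Since $\sum_v\lambda_v\le n$, there are at most $n+d$ runs.

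The largest counts are handled symmetrically, with at most $d+\sum_vu_v=O(m)$ runs. □

The first bound is unlikely to be improved for dense instances. In the *online matrix-vector problem* (OMv), we are given an $n\times n$ Boolean matrix and then $n$ vectors, and must output each product before seeing the next vector. The OMv conjecture [10] states that no algorithm solves this in $O(n^{3-c})$ time for a constant $c>0$.

Dahlgaard [6] shows that maintaining the size of a maximum matching in an $n$-node bipartite graph under deletions, in $O(n^{3-c})$ total time, would refute the conjecture. Take an all-different constraint and add to every domain one new value with bounds $[0,n]$. The smallest count of that value is $n$ minus the size of a maximum matching. Hence, under the conjecture, even one exact cardinality bound cannot be maintained in $O(n^{3-c})$ time per branch when $d=O(n)$.

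## 5 Range Consistency

**Theorem 4.** *Range consistency and bounds consistency for the* gcc *can each be maintained deterministically along any branch in $(nd)^{1+o(1)}$ total time.*

*Proof.* Run the algorithm of Theorem 1 on a second *gcc*, whose domains are the hulls of the variables and which we normalize as in Section 2. Its size is at most $nd$. Pass on to it every change of a cardinality bound that tightens its own bound. Whenever a hull shrinks, remove from the second *gcc* the values that left the hull.

Mark the pair $(x,v)$ when the second *gcc* prunes it. A value in a current hull is then marked exactly when it has no interval support. For range consistency, remove every marked value from its domain. For bounds consistency, remove a marked value when it is an end of its domain. These removals may shrink further hulls, and we continue until nothing changes. We fail if the second *gcc* fails or a domain becomes empty.

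Only values without interval support are removed, and at the end the required values all have one. Each pair is marked at most once and leaves its hull at most once. The work outside Theorem 1 is therefore $O(nd)$. □

For $d=\Theta(n)$ the bound for range consistency is optimal up to the subpolynomial factor, since Leconte's example [12] forces $\Omega(n^2)$ removals.

## 6 Backtracking

After a backtrack we rebuild the data structure from the restored domains. A search with $B$ backtracks then spends $(B+1)m^{1+o(1)}$ time on the constraint, however often the propagator is called. A reduction in the style of [10] shows that the cost per backtrack is essentially optimal for dense instances, unless the OMv conjecture fails.

**Lemma 7.** *Let $c>0$. Suppose that, after polynomial preprocessing, a data structure for all-different on $n$ variables and $n$ values can perform $n$ rounds of the following kind in $O(n^{3-c})$ total time: remove $O(n)$ values, report whether a solution exists, and undo the removals. Then the OMv conjecture is false.*

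*Proof.* By [10], it suffices to preprocess a $k\times k$ Boolean matrix $A$ in polynomial time and then answer $k$ online queries $r^{\mathsf T}Ar'$, for Boolean vectors $r$ and $r'$, in $O(k^{3-c})$ total time.

Create variables $p_1,\dots,p_k$, $q_1,\dots,q_k$, and $z$, and one value for each, written with a bar. The domains are

$$dom(z)=\{\bar z,\bar p_1,\dots,\bar p_k\},\qquad dom(p_i)=\{\bar p_i\}\cup\{\bar q_j:A_{ij}=1\},\qquad dom(q_j)=\{\bar q_j,\bar z\}.$$

For a query, remove $\bar z$ from $dom(z)$, remove $\bar p_i$ from $dom(z)$ whenever $r_i=0$, and remove $\bar z$ from $dom(q_j)$ whenever $r'_j=0$.

In a solution, $z$ takes some $\bar p_i$ with $r_i=1$. Then $p_i$ takes some $\bar q_j$ with $A_{ij}=1$, and $q_j$ takes $\bar z$, which requires $r'_j=1$. Conversely, any such pair $i,j$ gives a solution in which every other variable takes its own value. A solution thus exists if and only if $r^{\mathsf T}Ar'=1$. □

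## 7 Conclusions

Domain consistency for the *gcc*, and hence for all-different, can be maintained along a whole branch in time almost linear in the sum of the domain sizes. The same algorithm gives range and bounds consistency in $(nd)^{1+o(1)}$ time per branch, and applies to other network flow constraints. Under the OMv conjecture, the bound cannot be extended to exact cardinality bounds or across backtracks. It remains open whether a propagator simple enough for use in a solver can approach it.
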